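\documentclass[10pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\qt}{\tilde{\mathbf{q}}}
\newcommand{\Sh}{\hat{\mathbf{S}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}_{\mathrm{h}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\xub}{x_{\mathrm{UB}}}
\newcommand{\zub}{z_{\mathrm{UB}}}
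\newcommand{\hlb}{h_{\mathrm{LB}}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}
\allowdisplaybreaks
\begin{document}

\title{Additive Noise Cost without Power Violation in Over-the-Air Online Federated Learning with Delayed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online federated learning over a noisy multiple-access fading channel, where each power-limited device must choose its local model before it learns its current loss and channel. The best guarantee we know of, due to Wang, Liu, Liang, and Dong, is $\mathcal{O}(T^{\frac{1+\max\{\mu,\omega\}}{2}})$ dynamic regret and $\mathcal{O}(T^\nu)$ hard constraint violation, where $\mu$, $\omega$, and $\nu$ measure the benchmark movement, the noise, and the constraint variation. We propose Tree-Aggregated Probing Over the air (TAPO), in which the devices report sums of gradients as small displacements from a common anchor. Under the same protocol and assumptions, TAPO has $\mathcal{O}(T^{\max\{\frac{1+\mu}{2},\omega\}})$ regret against all comparator sequences of path length $\mathcal{O}(T^\mu)$, with an extra logarithmic factor only when the two exponents coincide. It violates no power constraint that can be met, however fast the channels change. Lower bounds show that this regret exponent is optimal. When all physical parameters are fixed, we further identify two sharp signal-to-noise thresholds and the optimal trade-off between regret and violation in each of the three regimes that they separate.
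\end{abstract}

\section{Introduction}

Over-the-air (OTA) computation lets the devices in federated learning (FL) transmit simultaneously, so that the wireless channel itself adds up their updates \cite{Zhu,Amiri}. The server then obtains only a noisy model, and the power needed for an update depends on a channel state that may be unknown when the update is computed. With streaming data, the current loss is unknown as well.

Wang, Liu, Liang, and Dong \cite{COMUDO} formulated online OTA FL with both of these delays. Over $T$ rounds, their algorithm COMUDO attains $\mathcal{O}(T^{\frac{1+\max\{\mu,\omega\}}{2}})$ dynamic regret, $\mathcal{O}(T^{\frac{1+\omega}{2}})$ static regret, and $\mathcal{O}(T^\nu)$ hard constraint violation. Here the benchmark has path length $\mathcal{O}(T^\mu)$, the noise in each recovered model is at most $E=\Theta(T^{\omega-1})$, and the power constraints vary by $\mathcal{O}(T^\nu)$ in total. These bounds leave two gaps. First, the noise contributes $T\sqrt{E}$ to the regret, although displacing every model by $E$ changes the loss by only $\mathcal{O}(TE)$. The excess arises because each gradient step starts from the latest noisy model, so that every noise sample is carried forward. Second, the violation bound is linear in $T$ if the channels keep fluctuating.

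We ask whether both gaps can be closed without changing the protocol. There are three obstacles: 1)~No device knows the updates of the others, so none can identify the noise and subtract it. 2)~A stronger signal resists the noise better, but it also displaces the global model, and the displacement is charged as loss. 3)~All local models must remain feasible, which restricts the signals that can be sent near the boundary of the feasible set.

We obtain the following results.
\begin{itemize}
\item We propose Tree-Aggregated Probing Over the air (TAPO). The devices follow a slowly moving common anchor, and they report dyadic sums of their gradients as inward displacements from it. Large displacements are rare, so accurate gradient sums are obtained at little cost in loss.

\item We show that TAPO lowers the dynamic regret exponent from $\frac{1+\max\{\mu,\omega\}}{2}$ to $\max\{\frac{1+\mu}{2},\omega\}$, and the static one from $\frac{1+\omega}{2}$ to $\max\{\frac12,\omega\}$. For $\omega<1$ and large $T$, the violation drops from $\mathcal{O}(T^\nu)$ to \textit{zero}. The regret bound holds against all comparators, whereas the benchmarks in \cite{COMUDO} must lie within one transmission of the current global model.

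\item We prove lower bounds that match each term of the regret bound, up to one factor of order $\log^{2/3}T$ that is absent unless $\omega=\frac{1+\mu}{2}$.

\item We determine the optimal rates when only $T$ grows, in terms of the ratio $s$ of the guaranteed received amplitude of one device to the noise bound. With $N$ devices, the noiseless rate $T^{\frac{1+\mu}{2}}$ is attainable with zero violation if $s>1$. If $\frac1N<s<1$, the optimal regret under violation $\mathcal{O}(T^\zeta)$ is $\Theta(T^{1+\frac{\mu-\zeta}{2}})$ for $\mu\le\zeta\le1$. If $s<\frac1N$, regret and violation cannot both be sublinear.
\end{itemize}

\section{Related Work}

\subsection{Over-the-Air Federated Learning}

Online OTA FL was studied with current information and long-term power constraints in \cite{OMUAA}, and with delayed losses and fixed constraints in \cite{Cao}. The work closest to ours is \cite{COMUDO}, from which we take the model. More recent OTA FL papers treat imperfect channel estimates \cite{Ma} and device mobility \cite{Xiang}. We are not aware of one that improves the regret bounds of \cite{COMUDO}. For stochastic optimization over Gaussian channels, \cite{JhaMT,Jha} establish fundamental limits and show the benefit of quantized and lattice signaling. There the messages are separate from the iterates. In our problem, every message moves the model on which the loss is paid.

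\subsection{Constrained Online Optimization}

For centralized, noiseless online convex optimization (OCO), \cite{COLDQ} obtains $\mathcal{O}(T^{\frac{1+\mu}{2}})$ dynamic regret with $\mathcal{O}(T^\nu)$ hard violation. Under adversarial constraints, $\mathcal{O}(\sqrt T)$ static regret is attainable with $\mathcal{O}(\sqrt T\log T)$ violation \cite{Sinha}, and with $\mathcal{O}(T^{1/3})$ violation in two dimensions \cite{Bala}. These results concern general constraints. Our zero violation uses the special form of the power constraint, which limits how far the model can move in one round.

Our anchor rule is a variant of the Ader and SAder algorithms \cite{Ader,SAder} with a cap on each step. Two of our lower bounds adapt the block construction of \cite{Ader} and the view of switching-constrained OCO in \cite{Chen}. Another is related to the travel argument for movement budgets in \cite{Patel}.

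\subsection{Controlling Accumulated Errors}

Estimating prefix sums from noisy dyadic sums is the tree mechanism of differential privacy \cite{Dwork,Chan}, which is applied to learning in \cite{Kairouz}. Decoding a sum of lattice points is the principle of compute-and-forward \cite{Nazer}. Retransmitting a residual goes back to feedback coding \cite{SK} and error feedback \cite{Seide}. Together with blocking, it gives optimal static regret for distributed OCO with compression \cite{Yang}, where each sender knows its own error. We borrow these three tools. Our contribution is to make them work when the only available signal is a feasible, power-limited displacement of the model, and to show that the resulting rates are optimal.

\section{Online Over-the-Air Federated Learning}

\subsection{OTA FL with Delayed Information}

We recall the protocol of \cite{COMUDO}. There are $N$ devices, and the feasible set $\X=[-\xub,\xub]^d$ has diameter $R=2\sqrt d\,\xub$. All norms are Euclidean unless marked, and $\xh_0=\bv0$. In round $t$, device $n$ chooses $\x_t^n\in\X$. It may use the earlier global models $\xh_0,\dots,\xh_{t-1}$ and its own losses and channels from rounds \textit{before} $t$.

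The channel $\bv h_t^n\in\mathbb{C}^d$ is then revealed. It is arbitrary, subject to $|h_t^n[i]|\ge\hlb>0$. The device transmits $\bv b_t^n\circ(\x_t^n-\xh_{t-1})$, where $b_t^n[i]=\lambda/h_t^n[i]$, $\lambda>0$ is a scaling factor, and $\circ$ is the entry-wise product. The receiver noise $\bv z_t$ is arbitrary, subject to $\|\bv z_t\|\le\zub$ for some $\zub>0$. The server adds the real part of the received signal, divided by $N\lambda$, to $\xh_{t-1}$. It thus obtains and broadcasts
\begin{align}
\xh_t=\frac1N\sum_{n=1}^N\x_t^n+\bv n_t,\qquad\|\bv n_t\|\le E\triangleq\frac{\zub}{N\lambda}.\label{eq:model}
\end{align}
Device $n$ incurs the loss $f_t^n(\xh_t)$ and observes $\nabla f_t^n(\xh_t)$. We write $f_t=\frac1N\sum_nf_t^n$. The assumption on the losses is also that of \cite{COMUDO}.

\begin{assumption}
Each $f_t^n$ is convex, with $\|\nabla f_t^n(\x)\|\le D$ for all $\x\in\mathbb{R}^d$.
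\end{assumption}

\subsection{Online Optimization Problem Formulation}

With power limit $P^n$, the constraint function of device $n$ and the hard constraint violation are
\begin{align}
g_t^n(\x)=\|\bv b_t^n\circ(\x-\xh_{t-1})\|^2-P^n,\qquad
\Vio(T)=\frac1N\sum_{t=1}^T\sum_{n=1}^N[g_t^n(\x_t^n)]_+.
\end{align}
We measure the regret against every sequence of path length at most $\Pi$:
\begin{align}
\Reg_\Pi(T)=\max\Big\{\sum_{t=1}^T\big[f_t(\xh_t)-f_t(\bv u_t)\big]:\ \bv u_t\in\X,\ \sum_{t=2}^T\|\bv u_t-\bv u_{t-1}\|\le\Pi\Big\}.\label{eq:reg}
\end{align}

Let $\tilde g_t^n(\x)=\|\bv b_t^n\circ(\x-\xh_t)\|^2-P^n$. The dynamic regret $\Reg_{\rm d}(T)$ of \cite{COMUDO} uses the comparator $\x_t^\circ$ that minimizes $f_t$ over $\{\x\in\X:\tilde g_t^n(\x)\le0,\forall n\}$. Its static regret $\Reg_{\rm s}(T)$ uses the best point common to all these sets. Hence $\Reg_{\rm s}(T)\le\Reg_0(T)$, and $\Reg_{\rm d}(T)\le\Reg_\Pi(T)$ when $\{\x_t^\circ\}$ has path length at most $\Pi$. The constraint variation in \cite{COMUDO} is
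\begin{align}
\mathcal{V}_T=\frac1N\sum_{t=2}^T\sum_{n=1}^N\max_{\x\in\X}|\tilde g_{t-1}^n(\x)-g_t^n(\x)|=\mathcal{O}(T^\nu).
\end{align}

The horizon and the bounds $D$, $\hlb$, $\zub$, and $P=\min_nP^n$ are known. We define
\begin{align}
\rho=\frac{\hlb\sqrt P}{\lambda},\qquad\bar\rho=\min\{\rho,\xub\},\qquad s=\frac{\hlb\sqrt P}{\zub}=\frac{\rho}{NE}.
\end{align}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\section{Tree-Aggregated Probing Over the Air (TAPO)}

\subsection{Preliminaries}

\begin{lemma}\label{lm:basic}
The following hold for any choice of local models in $\X$.
\begin{enumerate}
\item[(a)] If $\|\x-\xh_{t-1}\|\le\rho$, then $g_t^n(\x)\le0$.
\item[(b)] The projection $\Proj_\X(\xh_{t-1})$ is within $E$ of $\xh_{t-1}$, and it minimizes both $g_t^n$ and $\tilde g_{t-1}^n$ over $\X$.
\item[(c)] $\Reg_\Pi(T)\le D(R+E)T$.
\end{enumerate}
\end{lemma}
\textit{Proof:} Part (a) follows from $|b_t^n[i]|\le\lambda/\hlb$. By \eqref{eq:model}, every global model is within $E$ of $\X$, which gives (c) and the first claim in (b). Projection onto a box minimizes each $|x[i]-\hat x_{t-1}[i]|$ separately, which gives the second.\done

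We group the rounds into $J$ \textit{frames} of $m$ rounds each. If $m>T$, all our regret upper bounds follow from Lemma~\ref{lm:basic}(c). Otherwise, appending zero losses to fill the last frame at most doubles $T$. We therefore assume $T=mJ$ in their proofs.

Let $\bv q_j^n$ be the sum of $\nabla f_t^n(\xh_t)$ over frame $j$, so that $\|\bv q_j^n\|\le M\triangleq mD$. Let $\bv S_j^n=\sum_{i\le j}\bv q_i^n$. The averages of these vectors over the devices are $\bv q_j$ and $\bv S_j$. We call a quantity \textit{public} if it can be computed from the broadcasts, so that every device holds the same copy.

\subsection{Speed-Limited Anchor}

By the end of frame $j$, the devices will have a public estimate $\bv Y_j$ of $\bv S_j$, with $\bv Y_0=\bv0$. They feed $\qt_j=\bv Y_j-\bv Y_{j-1}$ to the following rule. Its parameters are a closed convex set $\W\subseteq\X$ containing $\bv0$, a speed $\theta>0$, and a bound $H$ on $\|\qt_j\|$.

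Let $\eta_1=\min\{R/\sqrt J,m\theta/2\}$ and $\epsilon=\eta_1/(3R^2)$. Keep one expert for each $i\ge1$ such that $\eta_i\triangleq2^{i-1}\eta_1\le\min\{R,m\theta/2\}$. Starting from $\w_1^i=\bv0$ and probability weights $p_1^i\propto2^{-i}$, set
\begin{align}
\w_{j+1}^i=\Proj_\W\Big(\w_j^i-\frac{\eta_i}{H}\qt_j\Big),\qquad
p_{j+1}^i\propto p_j^ie^{-\epsilon\phi_j^i},\qquad
\w_{j+1}=\sum_ip_{j+1}^i\w_{j+1}^i,\label{eq:rule}
\end{align}
where $\phi_j^i=\langle\qt_j,\w_j^i\rangle/H+2\eta_i$ and $\w_0=\w_1=\bv0$. The \textit{anchor} starts at $\bv a_0=\bv0$ and interpolates these points:
\begin{align}
\bv a_t=\w_{j-1}+\frac im(\w_j-\w_{j-1}),\qquad t=(j-1)m+i,\quad1\le i\le m.\label{eq:anchor}
\end{align}
The anchors of a frame lie in $\W$ and are public before the frame starts. Write $\Lambda=\sum_{j=1}^J\|\w_j-\w_{j-1}\|$.

\begin{lemma}\label{lm:anchor}
Suppose $\|\qt_j\|\le H$ for all $j$. Then $\|\bv a_t-\bv a_{t-1}\|\le\theta$ for all $t$. Moreover, for any $\bar{\bv u}_1,\dots,\bar{\bv u}_J\in\W$ of path length at most $\Pi\le RJ$,
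\begin{align}
\frac1H\sum_{j=1}^J\langle\qt_j,\w_j-\bar{\bv u}_j\rangle+2\Lambda\lesssim\sqrt{R(R+\Pi)J}+\frac{R(R+\Pi)}{m\theta}.\label{eq:anchorbd}
\end{align}
\end{lemma}
\textit{Proof:} For each $j$, the numbers $\phi_j^i$ lie in an interval of length $3R$. Thus $p_{j+1}^i\ge e^{-3\epsilon R}p_j^i$, and $\sum_i|p_{j+1}^i-p_j^i|\le6\epsilon R$. Since $\|\w_{j+1}^i\|\le R/2$,
\begin{align}
\|\w_{j+1}-\w_j\|\le\sum_ip_j^i\eta_i+3\epsilon R^2=\sum_ip_j^i\eta_i+\eta_1\le m\theta.
\end{align}
This proves the first claim. It also bounds the left-hand side (LHS) of \eqref{eq:anchorbd} by $\sum_{j,i}p_j^i\phi_j^i-\frac1H\sum_j\langle\qt_j,\bar{\bv u}_j\rangle+2\eta_1J$.

For every expert $i$, the standard bounds for exponential weights \cite[Ch.~2]{CBL} and projected gradient descent \cite{Zinkevich} are
\begin{align*}
\sum_j\Big(\sum_{i'}p_j^{i'}\phi_j^{i'}-\phi_j^i\Big)&\le\frac{\ln(1/p_1^i)}{\epsilon}+\frac{\epsilon J(3R)^2}{8}\le\frac{3iR^2}{\eta_1}+\eta_1J,\\
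\frac1H\sum_j\langle\qt_j,\w_j^i-\bar{\bv u}_j\rangle&\le\frac{7R^2}{4\eta_i}+\frac{R\Pi}{\eta_i}+\frac{\eta_iJ}{2}.
\end{align*}
If $i\ge2$, then $\eta_1=R/\sqrt J$, so $iR^2/\eta_1=i\eta_1J\le\eta_iJ$. Hence, for every $i$, the LHS of \eqref{eq:anchorbd} is $\lesssim R(R+\Pi)/\eta_i+\eta_iJ$. Some $\eta_i$ lies in $(\eta^*/2,\eta^*]$, where $\eta^*=\min\{\sqrt{R(R+\Pi)/J},R,m\theta/2\}$. This choice gives \eqref{eq:anchorbd}, because $R+\Pi\le\sqrt{2R(R+\Pi)J}$.\done

\subsection{TAPO Algorithm}

If $\bar\rho<8E$, TAPO simply uses $\x_t^n=\Proj_\X(\xh_{t-1})$, and we put $K=1$. Otherwise, it takes a frame length $m\ge4$ and sets
\begin{align}
r=\theta=\frac{\bar\rho}{4},\quad K=\max\{k\in\mathbb{N}:k2^kE\le r\},\quad L=2^{K-1},\quad c=\frac{KE}{M},\quad H=9M,\quad\W=\X.\label{eq:par}
\end{align}
Then $1\le K\le\log_2(\bar\rho/E)$, and the maximality of $K$ gives
\begin{align}
K2^KE\le r<4K2^KE.\label{eq:K}
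\end{align}

Suppose each device holds a vector $\bv v^n$ with $\|\bv v^n\|\le r$. Let $\sigma_t[i]=-1$ if $a_t[i]\ge0$, and $\sigma_t[i]=1$ otherwise. A \textit{probe} of $\{\bv v^n\}$ occupies two rounds, in which the local models are
\begin{align}
\x_t^n=\bv a_t+\bsig_t\circ[\bv v^n]_+,\qquad\x_{t+1}^n=\bv a_{t+1}+\bsig_{t+1}\circ[-\bv v^n]_+.\label{eq:probe}
\end{align}
Each coordinate moves by at most $\xub$ toward the farther face of the box, so both models lie in $\X$. By \eqref{eq:model}, the public \textit{output} of the probe satisfies
\begin{align}
\bsig_t\circ(\xh_t-\bv a_t)-\bsig_{t+1}\circ(\xh_{t+1}-\bv a_{t+1})=\frac1N\sum_{n=1}^N\bv v^n+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le2E.\label{eq:out}
\end{align}

For $j\ge1$, let $\ell_j$ be the largest power of two that divides $j$ and is at most $L$. At the start of frame $j+1$, the devices probe
\begin{align}
\bv v_j^n=c\,(\bv S_j^n-\bv S_{j-\ell_j}^n),\qquad\|\bv v_j^n\|\le KE\ell_j\le\frac r2.\label{eq:v}
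\end{align}
Calling the output $\tilde{\bv v}_j$ and starting from $\bv Y_1=\Sh_0=\bv0$, they compute
\begin{align}
\Sh_j=\Sh_{j-\ell_j}+\tilde{\bv v}_j/c,\qquad\bv Y_{j+1}=\Sh_j.\label{eq:tree}
\end{align}
Algorithm~\ref{alg} collects these steps. The server only performs \eqref{eq:model}. Every local update is in closed form and uses only gradients from earlier frames.

\begin{algorithm}[!t]
\caption{TAPO at Device $n$ (for $\bar\rho\ge8E$)}\label{alg}
\begin{algorithmic}[1]
\STATE Set the parameters by \eqref{eq:par}.
\FOR{frame $j=1,\dots,J$}
\STATE Compute the anchors of the frame by \eqref{eq:anchor}.
\STATE If $j\ge2$, probe $\bv v_{j-1}^n$ in the first two rounds by \eqref{eq:probe}, and compute $\bv Y_j$ by \eqref{eq:tree}.
\STATE In all other rounds, use $\x_t^n=\bv a_t$.
\STATE At the end of the frame, update $\bv S_j^n$ and compute $\w_{j+1}$ by \eqref{eq:rule}.
\ENDFOR
\end{algorithmic}
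\end{algorithm}

The next lemma splits the estimation error into a bounded part $\bv e_j$ and a slowly accumulating part. It also bounds the displacement caused by probing.

\begin{lemma}\label{lm:tree}
For $\bar\rho\ge8E$, the estimates of TAPO satisfy
\begin{align}
\bv S_j-\bv Y_j=\bv e_j+\sum_{i=1}^j\bbeta_i\label{eq:split}
\end{align}
with $\bv e_0=\bv0$, $\|\bv e_j\|\le3M$, and $\|\qt_j\|\le H$. Furthermore,
\begin{align}
\sum_{j=1}^J\|\bbeta_j\|\le\frac{64DTE}{\bar\rho},\qquad\sum_{t=1}^T\|\xh_t-\bv a_t\|\le TE\Big(1+\frac{2K^2}{m}\Big).
\end{align}
\end{lemma}
\textit{Proof:} Let $\boldsymbol\xi_i$ be the error in $\tilde{\bv v}_i$. By \eqref{eq:tree}, $\Sh_{j-1}-\bv S_{j-1}$ is the sum of $\boldsymbol\xi_i/c$ along the chain $i\mapsto i-\ell_i$ that leads from $j-1$ to $0$. Each term has norm at most $2M/K$. A step with $\ell_i<L$ removes the lowest nonzero binary digit of $i$. After at most $K-1$ such steps, the chain therefore runs through all the positive multiples of $L$ that are at most $j-1$.

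Put $\bbeta_{i+1}=-\boldsymbol\xi_i/c$ if $i$ is a positive multiple of $L$, and let all other $\bbeta_i$ be zero. Then \eqref{eq:split} holds, where $\bv e_j$ is $\bv q_j$ minus at most $K-1$ error terms. Thus $\|\bv e_j\|\le3M$, and $\qt_j=\bv q_j-\bv e_j+\bv e_{j-1}-\bbeta_j$ has norm at most $9M$. By \eqref{eq:K} and $JM=DT$,
\begin{align*}
\sum_j\|\bbeta_j\|\le\frac JL\cdot\frac{2M}{K}=\frac{4DT}{K2^K}\le\frac{16DTE}{r}.
\end{align*}
Finally, $\ell_j$ takes at most $K$ values, and it equals $2^k$ for at most $J/2^k$ indices. Hence $\sum_j\ell_j\le KJ$. By \eqref{eq:v}, the probes displace the global models by at most $2K^2EJ$ in total. The noise adds at most $TE$.\done

\section{Performance Bounds of TAPO}

\subsection{Bounding the Regret}

We first show that a bounded error in the gradient sums costs only as much as the movement of the anchor and the comparator. The lemma applies to any method of producing $\bv Y_j$.

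\begin{lemma}\label{lm:reduce}
Let the anchors follow \eqref{eq:rule} and \eqref{eq:anchor}. Suppose \eqref{eq:split} holds with $\bv e_0=\bv0$, and $M$, $\|\bv e_j\|$, and $\|\qt_j\|$ are all at most $H$. For any $\bv u_1,\dots,\bv u_T\in\W$ of path length at most $\Pi$,
\begin{align}
\sum_{t=1}^T\big[f_t(\xh_t)-f_t(\bv u_t)\big]\lesssim\frac Hm\Big[\sqrt{mR(R+\Pi)T}+\frac{R(R+\Pi)}{\theta}\Big]+D\sum_{t=1}^T\|\xh_t-\bv a_t\|+R\sum_{j=1}^J\|\bbeta_j\|.
\end{align}
\end{lemma}
\textit{Proof:} Let $\bar{\bv u}_j$ be the first comparator in frame $j$, and let $\Pi'=\min\{\Pi,RJ\}$. The sequence $\{\bar{\bv u}_j\}$ has path length at most $\Pi'$. Writing $j(t)$ for the frame of round $t$, we have $\sum_t\|\bar{\bv u}_{j(t)}-\bv u_t\|\le m\Pi'$ and $\sum_t\|\bv a_t-\w_{j(t)}\|\le m\Lambda$. By convexity, the LHS is at most
\begin{align}
\sum_t\langle\nabla f_t(\xh_t),\xh_t-\bv u_t\rangle\le D\sum_t\|\xh_t-\bv a_t\|+M(\Lambda+\Pi')+\sum_j\langle\bv q_j,\w_j-\bar{\bv u}_j\rangle.\label{eq:lin}
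\end{align}
Substitute $\bv q_j=\qt_j+(\bv e_j-\bv e_{j-1})+\bbeta_j$. The terms $\bbeta_j$ contribute at most $R\sum_j\|\bbeta_j\|$. Summation by parts gives
\begin{align*}
\sum_j\langle\bv e_j-\bv e_{j-1},\w_j-\bar{\bv u}_j\rangle\le H(R+\Lambda+\Pi').
\end{align*}
Apart from $D\sum_t\|\xh_t-\bv a_t\|$ and $R\sum_j\|\bbeta_j\|$, the right-hand side of \eqref{eq:lin} is thus at most
$\sum_j\langle\qt_j,\w_j-\bar{\bv u}_j\rangle+2H\Lambda+2H(R+\Pi')$. Apply Lemma~\ref{lm:anchor} with $\Pi'$, and use $R+\Pi'\le\sqrt{2R(R+\Pi)J}$ and $J=T/m$.\done

\begin{theorem}\label{thm:reg}
For every $m\ge4$, and simultaneously for all $\Pi\ge0$, TAPO satisfies
\begin{align}
\Reg_\Pi(T)\lesssim D\sqrt{mR(R+\Pi)T}+\frac{DR(R+\Pi)}{\bar\rho}+DTE\Big(\frac{R}{\bar\rho}+\frac{K^2}{m}\Big).\label{eq:main}
\end{align}
\end{theorem}
\textit{Proof:} Note that $R/\bar\rho\ge1$. If $\bar\rho<8E$, Lemma~\ref{lm:basic}(c) bounds the regret by $9DTER/\bar\rho$. Otherwise, substitute Lemma~\ref{lm:tree} into Lemma~\ref{lm:reduce}, with $H/m=9D$ and $\theta=\bar\rho/4$.\done

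The factor $R/\bar\rho$ in the noise term comes from the probes with $\ell_j=L$. If a single device is sufficiently stronger than the noise, their errors can be kept from accumulating.

\begin{theorem}\label{thm:lattice}
If $\bar\rho\ge160NE$, a lattice version of TAPO satisfies, for every $m\ge4$ and all $\Pi\ge0$,
\begin{align}
\Reg_\Pi(T)\lesssim D\sqrt{mR(R+\Pi)T}+\frac{DR(R+\Pi)}{\bar\rho}+DTE\Big(1+\frac{K^2}{m}\Big).
\end{align}
\end{theorem}
\textit{Proof:} Let $\Delta=5NE$. We first construct a lattice by the greedy argument of Rogers \cite{Rogers}. Among the lattices that contain $\Delta\mathbb{Z}^d$ and have minimum distance at least $\Delta$, the index of $\Delta\mathbb{Z}^d$ is bounded by a volume argument. Choose one, $\mathcal{L}$, of largest index. Every $\bv y\in\frac12\mathcal{L}$ is within $\Delta$ of $\mathcal{L}$, since otherwise $\mathcal{L}\cup(\bv y+\mathcal{L})$ would be such a lattice with twice the index. The covering radius $\kappa$ of $\mathcal{L}$ thus obeys $\kappa\le\kappa/2+\Delta$, so $\kappa\le10NE\le r/4$.

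We change TAPO only when $j$ is a positive multiple of $L$. Let $\bpi_j^n$ be a point of $\mathcal{L}$ nearest to $c\bv S_j^n$, with $\bpi_0^n=\bv0$. The first four rounds of frame $j+1$ now carry two probes.

The first probe is of $\bpi_j^n-\bpi_{j-L}^n$, whose norm is at most $r/2+2\kappa\le r$. Its output, multiplied by $N$, is within $2NE<\Delta/2$ of the lattice point $\sum_n(\bpi_j^n-\bpi_{j-L}^n)$. Rounding recovers that point exactly, so $\sum_n\bpi_j^n$ is public by induction. The second probe is of $c\bv S_j^n-\bpi_j^n$, whose norm is at most $\kappa$. Define $c\Sh_j$ as its output plus $\frac1N\sum_n\bpi_j^n$. Then $\|\Sh_j-\bv S_j\|\le2M/K$.

The chain in the proof of Lemma~\ref{lm:tree} now stops at the first multiple of $L$. Hence \eqref{eq:split} holds with $\bbeta_j=\bv0$ and $\|\bv e_j\|\le3M$, and again $\|\qt_j\|\le H$. By \eqref{eq:K}, the new probes add at most $4rJ/L\le32KEJ$ to $\sum_t\|\xh_t-\bv a_t\|$. Lemma~\ref{lm:reduce} completes the proof.\done

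\begin{remark}
We do not claim that rounding to $\mathcal{L}$ is computationally efficient. If $\bar\rho\ge40\sqrt d\,NE$, the same proof works with $\mathcal{L}=\Delta\mathbb{Z}^d$, for which rounding is entry-wise.
\end{remark}

\subsection{Bounding the Hard Constraint Violation}

\begin{theorem}\label{thm:vio}
For every channel sequence, both versions of TAPO satisfy
\begin{align}
[g_t^n(\x_t^n)]_+=\min_{\x\in\X}[g_t^n(\x)]_+,\qquad\forall t,\forall n.\label{eq:minvio}
\end{align}
If $E\le\rho$, then $\Vio(T)=0$. For any $E$, we have $\Vio(T)\le\mathcal{V}_T$ whenever the benchmark $\{\x_t^\circ\}$ of \cite{COMUDO} exists.
\end{theorem}
\textit{Proof:} Let $\bar\rho\ge8E$. Every local model is within $r$ of the current anchor. By Lemma~\ref{lm:anchor} and \eqref{eq:model},
\begin{align*}
\|\x_t^n-\xh_{t-1}\|\le\|\x_t^n-\bv a_t\|+\|\bv a_t-\bv a_{t-1}\|+\|\bv a_{t-1}-\xh_{t-1}\|\le3r+E\le\rho.
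\end{align*}
Lemma~\ref{lm:basic}(a) then shows that there is no violation.

Let $\bar\rho<8E$. Lemma~\ref{lm:basic}(a) and (b) give \eqref{eq:minvio}, and they give zero violation if $E\le\rho$. Round $1$ has no violation. For $t\ge2$, part (b) gives $\tilde g_{t-1}^n(\x_t^n)\le\tilde g_{t-1}^n(\x_{t-1}^\circ)\le0$. Hence $[g_t^n(\x_t^n)]_+\le|g_t^n(\x_t^n)-\tilde g_{t-1}^n(\x_t^n)|$, and we sum over $t$ and $n$.\done

\subsection{Reaching the Optimal Regret Exponent}

The rates in \cite[Corollaries~1 and~2]{COMUDO} treat as a constant the bound on the constraint functions,
\begin{align*}
G=\max_n\max\Big\{P^n,\frac{d(R+E)^2\lambda^2}{\hlb^2}-P^n\Big\}.
\end{align*}
We first compare under this convention.

\begin{corollary}\label{cor:rate}
Let $D$, $R$, $d$, and $P$ be fixed, with $G=\mathcal{O}(1)$, $E=\Theta(T^{\omega-1})$, and $\Pi=\mathcal{O}(T^\mu)$ for some $\mu,\omega\in[0,1]$. Take $m=4$ if $\omega<\frac{1+\mu}{2}$, and $m=4K^2$ if $\omega>\frac{1+\mu}{2}$. Then, uniformly in $N$,
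\begin{align}
\Reg_\Pi(T)=\mathcal{O}\big(T^{\max\{\frac{1+\mu}{2},\omega\}}\big).\label{eq:rate}
\end{align}
The choice $m=\lceil4K^{4/3}\rceil$ needs no knowledge of $\mu$. It gives \eqref{eq:rate} with an extra factor $\log^{2/3}T$ in all cases, including $\omega=\frac{1+\mu}{2}$. If $\omega<1$, then $\Vio(T)=0$ for all large $T$, whatever the value of $\nu$.
\end{corollary}
\textit{Proof:} Adding the two terms in the definition of $G$ gives $2G\ge dR^2P/\rho^2$. Hence $\bar\rho=\Theta(1)$ and $K=\mathcal{O}(\log T)$. The bound \eqref{eq:main} becomes $\mathcal{O}(\sqrt m\,T^{\frac{1+\mu}{2}}+(1+K^2/m)T^\omega)$, into which we substitute $m$. If $\omega<1$, then $E\le\rho$ for large $T$, and Theorem~\ref{thm:vio} applies.\done

These bounds apply to $\Reg_{\rm d}(T)$ and, with $\mu=0$, to $\Reg_{\rm s}(T)$. The exponent in \eqref{eq:rate} never exceeds that of \cite{COMUDO}, and it is strictly smaller whenever $\mu<\omega<1$. In particular, the static regret is $\mathcal{O}(\sqrt T)$ for every $\omega<\frac12$, whereas the bound in \cite{COMUDO} reaches this rate only at $\omega=0$.

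\begin{remark}\label{rm:fixed}
One may instead fix all physical parameters and let $\lambda=\Theta(T^{1-\omega})$, so that $G$ grows. If the channel gains are at most $h_{\rm UB}$, both benchmarks of \cite{COMUDO} are within $h_{\rm UB}\sqrt P/\lambda$ of $\xh_t$. Then \textit{every} algorithm has $\mathcal{O}(T^\omega)$ regret against them, so the improved rates hold trivially for those benchmarks. The regret \eqref{eq:reg} remains informative under this scaling, and we determine its optimal rate in Section~\ref{sec:fixed}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

All our lower bounds concern deterministic algorithms and the regret \eqref{eq:reg}. We take $P^n=P$ and $|h_t^n[i]|=\hlb$, so that
\begin{align}
g_t^n(\x)=P\big(\|\x-\xh_{t-1}\|^2/\rho^2-1\big).\label{eq:gball}
\end{align}
Since the algorithm is deterministic, an instance built in response to its actions can be fixed in advance. Let $\bv o=\bv1/\sqrt d$. Then $\pm\frac R2\bv o\in\X$, and $|\langle\bv o,\x\rangle|\le\frac R2$ on $\X$. By the \textit{loss of sign} $\varepsilon\in\{-1,1\}$ we mean $\varepsilon D\langle\bv o,\x\rangle$.

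\begin{theorem}\label{thm:lower}
For any algorithm with zero violation on all instances, some instance has $\Reg_\Pi(T)\gtrsim\min\{DRT,\Phi\}$, where
\begin{align}
\Phi=D\sqrt{R(R+\Pi)T}+DTE+\frac{DR(R+\Pi)}{\rho}+\mathbf{1}\{s\le1\}\frac{DRTE}{\rho}.
\end{align}
With only the first two terms of $\Phi$, the bound holds for every algorithm, regardless of its violation.
\end{theorem}
\textit{Proof:} It suffices to treat each term separately. Let $k=\min\{T,\lfloor1+\Pi/R\rfloor\}$. A comparator with at most $k$ constant pieces has path length at most $\Pi$. Losses and noise are zero wherever we do not specify them.

\textit{First term.} Take $k$ consecutive intervals of length $\lfloor T/k\rfloor$. In each of their rounds, give all devices the loss of one fresh uniform sign. The expected loss of the algorithm is zero. On each interval, use the better of $\pm\frac R2\bv o$ as the comparator. By Khintchine's inequality, the expected regret is $\gtrsim DR\sqrt{kT}$.

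\textit{Second term.} Use the loss $D\sqrt{\|\x\|^2+E^2}$. Let $\bv n_t$ have norm $E$ and point along $\sum_n\x_t^n$, or in any direction if this sum is zero. Then $\|\xh_t\|\ge E$, and the regret against $\bv0$ is at least $(\sqrt2-1)DTE$.

\textit{Third term.} Take $k$ consecutive intervals of length $\ell=\lceil R/(4\rho)\rceil$, truncated at $T$. At the first round $t$ of an interval, choose $\varepsilon$ with $\varepsilon\langle\bv o,\xh_t\rangle\ge0$. Give all devices the loss of that sign throughout the interval. By \eqref{eq:gball}, the model moves by at most $(\ell-1)\rho\le R/4$ within it. The regret against $-\varepsilon\frac R2\bv o$ is therefore at least $DR/4$ per round, and $\frac{DR}{4}\min\{T,k\ell\}$ in total.

\textit{Fourth term.} Let $s\le1$ and $N'=\min\{N,\lfloor1/s\rfloor\}$. Give the first $N'$ devices the loss of one fixed sign $\varepsilon$. As in jamming arguments for arbitrarily varying channels \cite{AVC}, we let the noise hide their signals:
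\begin{align*}
\bv n_t=-\frac1N\sum_{n\le N'}(\x_t^n-\xh_{t-1}),\qquad\|\bv n_t\|\le\frac{N'\rho}{N}=N'sE\le E.
\end{align*}
By induction, $\{\xh_t\}$ does not depend on $\varepsilon$. Averaged over $\varepsilon$, the regret against $-\varepsilon\frac R2\bv o$ is $\frac{N'}{2N}DRT\ge\frac14DRT\min\{1,E/\rho\}$.\done

The first two terms show that \eqref{eq:rate} is optimal for $\Pi=\Theta(T^\mu)$. Taking $m=\lceil4K^{4/3}\rceil$ in Theorems~\ref{thm:reg} and~\ref{thm:lattice}, and using Theorem~\ref{thm:vio} and Lemma~\ref{lm:basic}(c), also gives a statement in all the parameters.

\begin{corollary}
Let $P^n=P$ and $E\le\rho\le\xub$, with $s\le1$ or $s\ge160$. Up to absolute constants, the minimax regret under zero violation lies between $\min\{DRT,\Phi\}$ and $K^{2/3}\min\{DRT,\Phi\}$.
\end{corollary}

TAPO relies on the per-round noise bound $E$, which is part of the model in \cite{COMUDO}. The regret bound in \cite[Theorem~1]{COMUDO} is expressed through the realized total $\sum_t\|\bv n_t\|$. The next result shows that this total alone cannot yield an additive bound that is uniform in $N$.

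\begin{proposition}
Let $d=D=R=E=1$ and $1\le W\le T$. If $N$ is large enough in terms of $T$, every algorithm has an instance with $\sum_t|n_t|\le W$ and $\Reg_1(T)\gtrsim\sqrt{TW}$.
\end{proposition}
\textit{Proof:} Shift $\X$ to $[0,1]$. Form $\lfloor T/\ell\rfloor$ segments of length $\ell=\lfloor\sqrt{TW}\rfloor$, with zero loss and noise afterward. Independently for each device and segment, draw a linear loss of slope $1$ with probability $\frac23$, and of slope $-1$ otherwise. Starting from $y_0=\frac12$, define $y_t$ as the expected average local model in round $t$ when the broadcasts are fixed at $y_0,\dots,y_{t-1}$. Choose the noise to force $\hat x_t=y_t$. The local models are then independent across devices. By Chebyshev's inequality, with positive probability all average models and average slopes are within $o(1)$ of their means as $N\to\infty$.

If $\sum_{t\ge1}y_t\ge\sqrt{TW}/8$, such a realization has total noise $o(1)$ and regret at least $\sqrt{TW}/24-o(1)$ against $0$.

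Otherwise, $y_t$ sums to at most $W/4$ over some segment. Swap the two probabilities in that segment, keep forcing $\hat x_t=y_t$ until it ends, and use zero loss and noise afterward. The likelihood ratio for each device is at most $2$. The expected average model in the segment thus lies in $[0,2y_t]$. By the same concentration argument, some realization has total noise at most $W/4+o(1)$ and all average slopes close to their means. Take the comparator that is $0$ before the segment and $1$ from then on. The regret is at least $\frac13(\ell-W/4)-o(1)\ge\sqrt{TW}/12-o(1)$.\done

\section{Optimal Rates for Fixed Physical Parameters}\label{sec:fixed}

We now fix $N$, $d$, $\xub$, $D$, $P$, $\hlb$, and $\zub$, and hence $s$. The constants in $\mathcal{O}$, $\Omega$, and $\Theta$ may depend on them. The designer may choose $\lambda$ as a function of $T$.

\subsection{Round-Robin Probing}

When $N$ is fixed, the devices can afford to report one at a time. Each then sees the noise added to its own message and can correct it in the next frame.

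\begin{theorem}\label{thm:rr}
Let $s>\frac1N$. There are constants $\lambda_0$ and $m_0$ such that, for all $\lambda\ge\lambda_0$ and $m\ge m_0$, some algorithm satisfies
\begin{align}
\Reg_\Pi(T)=\mathcal{O}\Big(\sqrt{m(1+\Pi)T}+\lambda(1+\Pi)+\frac T\lambda\Big),\qquad\forall\,\Pi\ge0.
\end{align}
Its violation is zero if $s>1$, and at most $4Ps^{-2}\lceil T/m\rceil$ otherwise.
\end{theorem}
\textit{Proof:} Let $A=\rho$ if $s>1$, and $A=2NE$ otherwise. Then $A>NE$ and $A\ge\rho>E$. Set
\begin{align*}
\theta=\frac{\rho-E}{2},\qquad c=\frac{A-NE}{M},\qquad H=\frac{3A}{c},\qquad m_0=N+\Big\lceil\frac{(N+3)A}{\theta}\Big\rceil.
\end{align*}
The quantities $A$, $E$, and $\theta$ are constant multiples of $1/\lambda$, so $m_0$ and $H/m$ are constants. Choose $\lambda_0$ so that $(N+4)A<\xub$ for $\lambda\ge\lambda_0$. Run the anchor rule on the centered box $\W$ of half-width $\xub-(N+4)A$.

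The devices keep public estimates $\bv Y_j^n$, starting from $\bv Y_0^n=\bv0$, and $\bv Y_j$ is their average. In the $n$-th round $t$ of frame $j$, for $n\le N$, device $n$ uses $\x_t^n=\xh_{t-1}+c(\bv S_{j-1}^n-\bv Y_{j-1}^n)$. The other devices use $\xh_{t-1}$. All then compute
\begin{align*}
\bv Y_j^n=\bv Y_{j-1}^n+\frac Nc(\xh_t-\xh_{t-1})=\bv S_{j-1}^n+\frac Nc\bv n_t.
\end{align*}
Thus $\|\bv S_j^n-\bv Y_j^n\|\le M+NE/c=A/c$. Every reported displacement has norm at most $A$, and the hypotheses of Lemma~\ref{lm:reduce} hold with $\bbeta_j=\bv0$. In each remaining round of the frame, all devices move from $\xh_{t-1}$ toward $\bv a_t$ by the distance $\min\{\rho,\|\bv a_t-\xh_{t-1}\|\}$.

Let $\delta_t=\|\xh_t-\bv a_t\|$, and suppose it is at most $E$ just before a frame. Each of the $N$ reporting rounds increases it by at most $A/N+E+\theta$, so it stays at most $(N+3)A$. In each remaining round,
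\begin{align*}
\delta_t\le[\delta_{t-1}+\theta-\rho]_++E=\max\{E,\delta_{t-1}-\theta\}.
\end{align*}
Since $m\ge m_0$, it is again at most $E$ at the end of the frame. By induction, $\delta_t\le(N+3)A$ for all $t$. Every $\x_t^n$ is therefore within $(N+4)A$ of $\bv a_{t-1}\in\W$, and so lies in $\X$.

Projecting a comparator onto $\W$ does not increase its path length. It changes the total loss by at most $DT\sqrt d(N+4)A=\mathcal{O}(T/\lambda)$. Lemma~\ref{lm:reduce} now gives the regret bound. A device can exceed the radius $\rho$ only if $s\le1$, and then only once per frame, with power at most $PA^2/\rho^2=4P/s^2$.\done

\subsection{Trading Regret for Violation}

\begin{theorem}\label{thm:trade}
Under the conventions of Section~\ref{sec:lower}, let $\lambda$ be arbitrary, and suppose an algorithm has $\Vio(T)\le V$ on all instances.
\begin{enumerate}
\item[(a)] If $s<1$, some instance has $\Reg_\Pi(T)=\Omega\big(T\min\{1,\sqrt{(1+\Pi)/(1+V)}\}\big)$.
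\item[(b)] If $s<\frac1N$, some instance has $\Reg_0(T)\ge\frac{DR}{2}\big(T-\frac{NsV}{2P(1-Ns)}\big)$.
\end{enumerate}
\end{theorem}
\textit{Proof:} (a) Only device $1$ receives nonzero losses. Call round $t$ \textit{loud} if $\|\x_t^1-\xh_{t-1}\|>NE$. Set $\bv n_t=\bv0$ in loud rounds, and $\bv n_t=-(\x_t^1-\xh_{t-1})/N$ in the others. By \eqref{eq:gball}, a loud round has $g_t^1(\x_t^1)>P(s^{-2}-1)$. The number of loud rounds is therefore at most
\begin{align*}
B=\min\Big\{T,\ 1+\Big\lfloor\frac{NV}{P(s^{-2}-1)}\Big\rfloor\Big\}.
\end{align*}
Let $k=\min\{B,\lfloor1+\Pi/R\rfloor\}$ and $\ell=\lceil T/B\rceil$. Take $k$ consecutive intervals of length $T_0=\lfloor T/k\rfloor$, with zero losses afterward.

We cut each interval into segments. Suppose a segment starts at round $t$. For each sign $\varepsilon$, let $\tau_\varepsilon$ be the least $\tau\ge1$ such that round $t+\tau$ would be loud if the loss of sign $\varepsilon$ were used from round $t$ on. Put $\tau_\varepsilon=\infty$ if there is none. The segment length $\tau$ is the minimum of $\tau_1$, $\tau_{-1}$, $\ell$, and the number of rounds left in the interval. Only after fixing $\tau$ do we draw a uniform sign $\varepsilon$ and use its loss throughout the segment. The models $\xh_t,\dots,\xh_{t+\tau-1}$ are the same for both signs, so the expected loss of the algorithm is zero.

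At most $B$ segments have length $\ell$, and at most $k\le B$ end an interval. Each other segment is followed immediately by a loud round with conditional probability at least $\frac12$. The expected number of segments is thus at most $4B$. Consequently, at least half of the intervals have at most $8B/k$ segments in expectation.

For such an interval, let $Z=\sum\varepsilon\tau$, summed over its segments. This is a martingale sum. The Cauchy--Schwarz and Jensen inequalities give
\begin{align*}
\Ex Z^2=\Ex\sum\tau^2\ge\frac{T_0^2k}{8B}\ge\frac{T_0\ell}{32}.
\end{align*}
Since $\sum\tau^2\le T_0\ell$ always, Burkholder's inequality gives $\Ex Z^4\lesssim\Ex(\sum\tau^2)^2\le(T_0\ell)^2$. By H\"older's inequality, $\Ex|Z|\ge(\Ex Z^2)^{3/2}(\Ex Z^4)^{-1/2}\gtrsim\sqrt{T_0\ell}$. On every interval, the better of $\pm\frac R2\bv o$ has loss $-\frac{DR}{2N}|Z|$. The expected regret is therefore $\gtrsim\frac{DR}{N}k\sqrt{T_0\ell}\gtrsim\frac{DR}{N}T\sqrt{k/B}$, which proves (a).

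(b) Give all devices the loss of sign $1$, and let $\bv n_t=E\bv o$. By \eqref{eq:gball}, $\|\x_t^n-\xh_{t-1}\|\le\rho\big(1+[g_t^n(\x_t^n)]_+/(2P)\big)$. Summing over devices and rounds gives $\langle\bv o,\xh_t\rangle\ge t(E-\rho)-\rho V/(2P)$. As $\rho=NsE$, this is nonnegative for $t\ge\frac{NsV}{2P(1-Ns)}$. The regret against $-\frac R2\bv o$ is at least $DR/2$ in each such round, and it is nonnegative in all others.\done

\begin{corollary}
Let $P^n=P$ and $\Pi=\Theta(T^\mu)$ with $0\le\mu<1$. Over all deterministic algorithms and all choices of $\lambda$, the following hold.
\begin{enumerate}
\item If $s>1$, the minimax regret is $\Theta(T^{\frac{1+\mu}{2}})$, and it is attained with zero violation.
\item If $\frac1N<s<1$ and $\mu\le\zeta\le1$, the minimax regret under violation $\mathcal{O}(T^\zeta)$ is $\Theta(T^{1+\frac{\mu-\zeta}{2}})$.
\item If $s<\frac1N$, sublinear violation forces linear regret, even for $\Pi=0$.
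\end{enumerate}
Sublinear regret with zero violation is possible if and only if $s>1$.
\end{corollary}
\textit{Proof:} For the upper bounds, use Theorem~\ref{thm:rr} with $\lambda=\lambda_0T^{\frac{1-\mu}{2}}$, taking $m=m_0$ in the first case and $m=\lceil m_0T^{1-\zeta}\rceil$ in the second. The lower bounds are the first term of Theorem~\ref{thm:lower} and the two parts of Theorem~\ref{thm:trade}. For $s\le1$, the fourth term of Theorem~\ref{thm:lower} is $DRT/(Ns)$, which gives the last claim.\done

\section{Conclusions}

We have shown that channel noise need only enter the regret of online OTA FL additively, and that delayed channel information need not cause power violations. TAPO achieves this by separating a slowly moving anchor from the probes that carry the gradient information, and its regret exponent is optimal. For fixed physical parameters, the thresholds $s=1$ and $s=\frac1N$ separate three regimes, whose optimal rates we have determined.

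Two gaps remain: the $\log^{2/3}T$ factor at $\omega=\frac{1+\mu}{2}$, and the trade-off with nonzero violation exactly at the two thresholds. Our results are worst-case statements for convex losses, bounded noise, and a known lower bound on the channel gains. We have not evaluated the algorithms experimentally.

\end{document}
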